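\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\title{Evenly Spaced Observations in Hybrid Variational Data Assimilation: A Majorization Theorem on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditioning and the information content of variational data assimilation both depend on where the observations are placed. Experiments with hybrid systems suggest that even spacing gives the best conditioning. We prove a statement about the whole spectrum, for point observations on a circle with uncorrelated errors of equal variance. For any number of observations, the eigenvalues of the background covariance at evenly spaced sites are majorized by those at any other sites. The covariance may be any positive combination of second-order auto-regressive (SOAR) functions and periodic Mat\'ern functions of smoothness at most $5/2$, with arbitrary length scales. Periodic Mat\'ern functions of any smoothness are allowed if the even spacing is at most four length scales. For these covariances, this extends the universal optimality of the regular polygon from pair energies to every symmetric convex function of the eigenvalues. In the large-ensemble limit, and for every hybrid weight and noise level, even spacing uniquely minimizes the condition number of the preconditioned Hessian and of its observation-space form, and uniquely maximizes the information content. If a Gaussian ensemble is drawn from a multiple of the climatological covariance, even spacing optimizes the expected condition number of the preconditioned Hessian and the expected information content for every ensemble size.
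\end{abstract}

\section{Introduction}

Variational data assimilation estimates the state of the atmosphere or ocean by fitting a prior estimate, the background, to observations. In hybrid methods the background error covariance is $B=(1-\beta)B_0+\beta P_f$, where $B_0$ is climatological, $P_f$ is the sample covariance of an ensemble and $\beta$ is a weight \cite{bannister}. The resulting least-squares problem is preconditioned by a Control Variable Transformation (CVT) and solved iteratively. The eigenvalues of the preconditioned Hessian enter the convergence bounds of the solver, and they also measure how much information the observations supply \cite{rodgers}.

Haben et al.\ \cite{haben} and Tabeart et al.\ \cite{tabeart18,tabeart22} related the condition number of the Hessian to the parameters of the error covariances. Goux et al.\ \cite{goux} analysed the spectrum for diffusion-based covariances when the observations are evenly spaced. Shataer, Lawless and Nichols \cite{shataer} derived bounds for hybrid systems. In their experiments on a circle, evenly spaced observations gave better conditioning than random or concentrated ones. Their upper bounds take the same value for all three networks, and they identify this effect as one that their theory cannot explain.

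The closest general result comes from discrete geometry. Cohn and Kumar \cite{cohnkumar} proved that the regular polygon minimizes the sum, over pairs of points, of any completely monotone function of squared distance. Taking the constant vector in a Rayleigh quotient, it follows that the polygon minimizes the \emph{largest} eigenvalue of the corresponding covariance matrix. This does not determine the network with the best smallest eigenvalue or determinant. Nor does it settle the hybrid problem, because the largest eigenvalue of a sample covariance depends on the whole population spectrum. Osting and Marzuola \cite{osting} proposed optimizing spectral functions of such matrices over point sets, and proved results for the regular simplex and among planar lattices. Schreiber \cite{schreiber} showed that even spacing is a critical point of a related spectral criterion, and found it optimal numerically. In experimental design, equidistant sampling on an interval is exactly optimal under several criteria for the exponential covariance \cite{kiselak,antognini}. Those proofs use the tridiagonal inverse of the covariance matrix, which is lost for smoother covariances and for sums of two length scales.

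In this paper we prove that, on a circle, even spacing minimizes the sum of the $r$ largest eigenvalues for all $r$ simultaneously (Theorem~\ref{thm:main}). The covariances covered are listed in Definition~\ref{def:adm}. They include the SOAR function of \cite{shataer}, periodic Mat\'ern functions (with a restriction on the spacing when the smoothness exceeds $5/2$), and all their positive combinations. The hybrid structure dictates the method. Sums of leading eigenvalues are subadditive, so lower bounds for two covariances give no sharp lower bound for their sum. We therefore use test subspaces that depend on the network but not on the covariance, and prove an inequality that is linear in the covariance.

The paper is arranged as follows. Section 2 formulates the problem. Section 3 proves the majorization theorem. Section 4 applies it to the preconditioned hybrid system with uncorrelated observation errors of equal variance, first in the large-ensemble limit and then for finite Gaussian ensembles drawn from a multiple of $B_0$. Section 5 discusses examples, and Section 6 gives a summary.

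\section{Problem Formulation}

\subsection{The Hybrid System and its Hessian Matrices}

The state consists of the values of a field at $n$ points of the circle $\mathbb{R}/2\pi\mathbb{Z}$. A \emph{network} is a list $\theta=(\theta_1,\dots,\theta_p)$ of sites, possibly repeated, with $2\le p\le n$. The operator $H$ evaluates the state at these sites, and the observation error covariance is $R=\sigma^2I_p$ with $\sigma>0$. We assume that the grid contains the sites under discussion; it plays no other role.

The entries of $B_0$ are $k_0(x-x')$, where $x,x'$ are grid points and $k_0$ is a covariance function. The ensemble has $m\ge2$ independent Gaussian members with a common mean and covariance $B_1$, generated in the same way by $k_1$. Its unbiased sample covariance is $P_f=X_fX_f^T$, with $X_f\in\mathbb{R}^{n,m}$. The CVT uses $U_h=[\sqrt{1-\beta}\,B_0^{1/2}\ \ \sqrt{\beta}\,X_f]$, which satisfies $U_hU_h^T=B$. The preconditioned Hessian of Hybrid 3D-Var and its observation-space form are
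\begin{align}
S_P=I_{n+m}+U_h^TH^TR^{-1}HU_h,\qquad S_O=I_p+C,\qquad C=C(\theta):=\sigma^{-2}HBH^T .
\end{align}

\begin{notation}
For a symmetric matrix $A$, the vector $\lambda(A)=(\lambda_1(A),\lambda_2(A),\dots)$ lists its eigenvalues in nonincreasing order. If $A$ is positive definite, $\kappa(A)$ is the ratio of the largest to the smallest.
\end{notation}

The eigenvalues of $S_P$ are those of $S_O$, together with $n+m-p$ ones. Writing $\lambda_i=\lambda_i(C)$, we have
\begin{align}\label{eq:criteria}
\begin{aligned}
\kappa(S_P)&=1+\lambda_1, & \kappa(S_O)&=\frac{1+\lambda_1}{1+\lambda_p},\\
\mathrm{IC}&=\frac12\sum_{i=1}^p\log(1+\lambda_i),\qquad & \mathrm{DFS}&=\sum_{i=1}^p\frac{\lambda_i}{1+\lambda_i}.
\end{aligned}
\end{align}
Here IC is the Shannon information content and DFS is the number of degrees of freedom for signal, both relative to the prior covariance $B$ \cite{rodgers}. As $m\to\infty$ we have $P_f\to B_1$ almost surely. The \emph{large-ensemble limit} of each quantity in \eqref{eq:criteria} is therefore obtained by replacing $P_f$ with $B_1$.

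\subsection{Correlation Models and Observation Networks}

The Mat\'ern function of smoothness $\nu>0$ is
\begin{align}\label{eq:matern}
M_\nu(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)=\frac1{\Gamma(\nu)}\int_0^\infty w^{\nu-1}e^{-w}e^{-r^2/(4w)}\,dw .
\end{align}
The first-, second- and third-order auto-regressive functions are $M_{1/2}=e^{-r}$, $M_{3/2}=(1+r)e^{-r}$ and $M_{5/2}=(1+r+r^2/3)e^{-r}$. They can be placed on the circle either through the chordal distance $d(x)=2|\sin(x/2)|$, as in \cite{tabeart18,shataer}, or by periodization. Periodization gives the kernel of $(1-L^2\partial_x^2)^{-\nu-1/2}$ up to a constant, which is the implicit diffusion model \cite{goux}.

\begin{definition}\label{def:adm}
Consider the following functions, with length scale $L>0$:
\begin{itemize}
\item[(A)] $M_\nu(d(x)/L)$, with $0<\nu\le3/2$;
\item[(B)] $\sum_{l\in\mathbb{Z}}M_\nu(|x+2\pi l|/L)$, with $0<\nu\le5/2$;
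\item[(C)] $\sum_{l\in\mathbb{Z}}M_\nu(|x+2\pi l|/L)$, with $\nu>5/2$ and $2\pi/p\le4L$.
\end{itemize}
A function $k$ is \emph{$p$-admissible} if it is a sum or integral of such functions with nonnegative weights, and $0<k(0)<\infty$.
\end{definition}

\begin{notation}
For a real, even, $2\pi$-periodic function $k$, let $G_k(\theta)=[k(\theta_a-\theta_b)]_{a,b=1}^p$. Let $\theta^*_a=2\pi a/p$. A network is \emph{evenly spaced} if it equals $\theta^*$ up to rotation and relabelling. The circulant matrix $G_k(\theta^*)$ has eigenvectors $(e^{\ii\ell\theta_a^*})_a$ and eigenvalues
\begin{align}
g_\ell(k)=\sum_{a=0}^{p-1}k(2\pi a/p)\cos(2\pi a\ell/p),\qquad \ell\in\mathbb{Z}/p\mathbb{Z}.
\end{align}
\end{notation}

\begin{problem}
Given $p$, find the networks that optimize the quantities in \eqref{eq:criteria}, and determine whether the answer depends on the criterion, the weight $\beta$, the length scales or the noise level.
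\end{problem}

\section{Theory of the Optimal Observation Network}

We first recall some facts about majorization. We then introduce the test subspaces and prove a sign inequality for them. Finally we split the covariance function into a trigonometric polynomial and a remainder, and show that the sign inequality controls both parts.

\subsection{Eigenvalues and Majorization}

\begin{definition}
For nonincreasing $\lambda',\lambda\in\mathbb{R}^p$, we write $\lambda'\prec\lambda$, and say that $\lambda'$ is majorized by $\lambda$, if $\sum_{i\le r}\lambda'_i\le\sum_{i\le r}\lambda_i$ for all $r$, with equality for $r=p$.
\end{definition}

The following results are classical; see \cite{moa} for (i) and (ii), and \cite{davis} for (iii).

\begin{theorem}\label{thm:classical}
\begin{itemize}
\item[(i)] If $A$ is symmetric and $\Pi$ is an orthogonal projector of rank $r$, then $\tr(\Pi A)\le\sum_{i\le r}\lambda_i(A)$.
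\item[(ii)] If $\lambda'\prec\lambda$, then $\lambda'$ is a convex combination of permutations of $\lambda$. Hence $\sum_i\varphi(\lambda'_i)\le\sum_i\varphi(\lambda_i)$ for convex $\varphi$, strictly if $\varphi$ is strictly convex and $\lambda'\ne\lambda$.
\item[(iii)] If $\Phi$ is convex and symmetric on $[0,\infty)^p$, then $A\mapsto\Phi(\lambda(A))$ is convex on positive semidefinite matrices.
\end{itemize}
\end{theorem}

\subsection{Test Subspaces that do not Depend on the Covariance}

Until the proof of Theorem~\ref{thm:main}, we fix a network $\theta$ with distinct sites and an integer $j\ge0$ with $2j+1<p$.

\begin{notation}
Let $e_\ell(\theta)=(e^{\ii\ell\theta_a})_{a=1}^p$. Let $\Pi_j(\theta)$ be the orthogonal projector onto the span of $\{e_\ell(\theta):|\ell|\le j\}$. It is real and has rank $2j+1$. Define
\begin{align}
\Delta_j(k)=\tr[\Pi_j(\theta)G_k(\theta)]-\tr[\Pi_j(\theta^*)G_k(\theta^*)].
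\end{align}
For $t>0$, let $E_t(x)=\sum_{l\in\mathbb{Z}}e^{-t|x+2\pi l|}$. Let $\mathcal{E}$ be the set of finite-valued functions on $(0,2\pi)$ of the form $\int_{(0,\infty)}E_t\,\mu(dt)$, where $\mu$ is a positive measure.
\end{notation}

Our aim is to show that $\Delta_j(k)\ge0$. The functional $\Delta_j$ is linear. It does not depend on the value $k(0)$, since the two projectors have the same trace. The function $E_t$ has Fourier coefficients $t/[\pi(t^2+\ell^2)]>0$, so it is positive definite. For $0<x<2\pi$,
\begin{align}\label{eq:Et}
E_t(x)=\frac{\cosh t(x-\pi)}{\sinh\pi t},\qquad \frac1{d(x)^2}=\sum_{l\in\mathbb{Z}}\frac1{(x+2\pi l)^2}=\int_0^\infty tE_t(x)\,dt .
\end{align}

The first lemma is the classical expansion of a least-squares residual over subsets of the data.

\begin{lemma}\label{lem:subsets}
We have $I_p-\Pi_j(\theta)=\sum_{\mathcal I}v^{\mathcal I}(v^{\mathcal I})^T$, where $\mathcal I$ runs over the subsets of $\{1,\dots,p\}$ of size $2j+2$. Each $v^{\mathcal I}$ is real, supported on $\mathcal I$, and orthogonal to $e_\ell(\theta)$ for $|\ell|\le j$.
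\end{lemma}

\begin{proof}
Let the columns of $V$ be a real orthonormal basis of the range of $\Pi_j(\theta)$. For $y\in\mathbb{R}^p$, the Schur complement and Cauchy--Binet formulas give
\[
y^T(I_p-\Pi_j(\theta))y=\det\big([V\ y]^T[V\ y]\big)=\sum_{\mathcal I}\big(\det[V\ y]_{\mathcal I}\big)^2 ,
\]
where the subscript selects rows. Define $v^{\mathcal I}$ by $(v^{\mathcal I})^Ty=\det[V\ y]_{\mathcal I}$. This linear functional involves only the coordinates in $\mathcal I$, and it vanishes on the range of $V$.
\end{proof}

The next lemma is the main step. The weights $v_av_b$ in it take both signs, but the sum has a fixed sign.

\begin{lemma}\label{lem:sign}
Let $J=2j+2$ and $x_1<\dots<x_J<x_1+2\pi$. Let $v\in\mathbb{R}^J$ satisfy $\sum_av_ae^{\ii\ell x_a}=0$ for $|\ell|\le j$. Then, for every $t>0$ and $u\in\mathbb{C}^J$,
\begin{align}\label{eq:sign}
\sum_{a,b=1}^Jv_av_b\,E_t(x_a-x_b)\,|u_a-u_b|^2\le0 .
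\end{align}
\end{lemma}

\begin{proof}
We may assume $v\ne0$. Extend $v$ and $u$ to $\mathbb{Z}$ with period $J$, put $x_{a+J}=x_a+2\pi$, and let
\[
F(x)=\sum_{a\in\mathbb{Z}}v_ae^{-t|x-x_a|}=\sum_{a=1}^Jv_aE_t(x-x_a).
\]
The Fourier coefficients of $F$ show that it is not identically zero, and that it is orthogonal to all trigonometric polynomials of degree at most $j$. By the Sturm--Hurwitz argument, $F$ changes sign at least $J$ times around the circle. Indeed, if it changed sign only at $\xi_1,\dots,\xi_{2j'}$ with $j'\le j$, then its product with the trigonometric polynomial $\prod_i\sin((x-\xi_i)/2)$ of degree $j'$ would have constant sign and nonzero integral.

On $[x_i,x_{i+1}]$ we have
\[
F(x)=\phi_ie^{-tx}-\psi_ie^{tx},\qquad \phi_i=\sum_{a\le i}v_ae^{tx_a},\qquad \psi_i=-\sum_{b>i}v_be^{-tx_b}.
\]
Thus $e^{tx}F(x)$ is monotone on this interval. It follows that $F$ has no more sign changes than the cyclic sequence $F(x_1),\dots,F(x_J)$. This sequence must therefore alternate strictly, and $F$ has a unique zero $y_i$ in each $(x_i,x_{i+1})$.

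Put $w_i=\phi_ie^{-ty_i}=\psi_ie^{ty_i}$. Then $y_{i+J}=y_i+2\pi$ and $w_{i+J}=w_i$. For $i\le l$,
\begin{align}\label{eq:pair}
-\sum_{a\le i}\sum_{b>l}v_av_be^{-t(x_b-x_a)}=\phi_i\psi_l=w_iw_le^{-t(y_l-y_i)}.
\end{align}

The left side of \eqref{eq:sign} is twice the sum of $v_av_be^{-t(x_b-x_a)}|u_b-u_a|^2$ over integer pairs $a<b$, taken modulo a simultaneous shift by $J$. With $\delta_i=u_{i+1}-u_i$ we have $|u_b-u_a|^2=\sum_{a\le i,l<b}\delta_i\overline{\delta_l}$. The resulting series converges absolutely. For fixed $i$ and $l$, we sum over $a\le\min(i,l)$ and $b>\max(i,l)$ using \eqref{eq:pair}. The left side of \eqref{eq:sign} becomes
\[
-2\sum_{i=1}^J\sum_{l\in\mathbb{Z}}w_iw_l\,\delta_i\overline{\delta_l}\,e^{-t|y_i-y_l|}
=-2\sum_{i,l=1}^J(w_i\delta_i)\overline{(w_l\delta_l)}\,E_t(y_i-y_l).
\]
This is nonpositive because $E_t$ is positive definite.
\end{proof}

\begin{corollary}\label{cor:remainder}
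If $k(x)=(2-2\cos px)\rho(x)$ on $(0,2\pi)$ with $\rho\in\mathcal{E}$, then $\Delta_j(k)\ge0$.
\end{corollary}

\begin{proof}
The off-diagonal entries of $G_k(\theta^*)$ vanish. With $u_a=e^{\ii p\theta_a}$, Lemma~\ref{lem:subsets} gives
\[
\Delta_j(k)=\sum_{a\ne b}\Pi_j(\theta)_{ab}\,k(\theta_a-\theta_b)
=-\sum_{\mathcal I}\sum_{a\ne b}v^{\mathcal I}_av^{\mathcal I}_b\,\rho(\theta_a-\theta_b)\,|u_a-u_b|^2 .
\]
Apply Lemma~\ref{lem:sign} to each $\mathcal I$ and integrate over $t$.
\end{proof}

\subsection{Interpolation of the Covariance Function}

For an integer $q\ge1$, let $D_q(x)=\sin(qx/2)/\sin(x/2)=\sum_{l=0}^{q-1}e^{\ii(l-(q-1)/2)x}$ be the Dirichlet kernel.

\begin{lemma}\label{lem:dirichlet}
Let $1\le q\le q'\le p$, with $q$ and $q'$ of equal parity. Then $\Delta_j(D_qD_{q'})\ge0$, and $g_\ell(D_qD_{q'})$ is nonincreasing for $0\le\ell\le p/2$.
\end{lemma}

\begin{proof}
Put $Q=(q+q')/2\le p$. Then $D_qD_{q'}=\sum_\ell c_{|\ell|}e^{\ii\ell x}$, where $c_\ell=\min\{q,(Q-\ell)_+\}$. Let
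\[
\varepsilon_\ell=\Delta_j(\cos\ell x)=\|\Pi_j(\theta)e_\ell(\theta)\|^2-\|\Pi_j(\theta^*)e_\ell(\theta^*)\|^2 .
\]
The first squared norm lies in $[0,p]$, and equals $p$ if $|\ell|\le j$. The second equals $p$ if $\ell$ is congruent modulo $p$ to an integer in $[-j,j]$, and is zero otherwise. Hence
\begin{align}\label{eq:pattern}
\varepsilon_\ell=0\ \ (0\le\ell\le j),\qquad \varepsilon_\ell\ge0\ \ (j<\ell<p-j),\qquad \varepsilon_\ell\le0\ \ (p-j\le\ell<p).
\end{align}
Since $D_p^2=(2-2\cos px)/d^2$, Corollary~\ref{cor:remainder} and \eqref{eq:Et} give
\begin{align}\label{eq:fejer}
\sum_{j<\ell<p}(p-\ell)\varepsilon_\ell=\tfrac12\Delta_j(D_p^2)\ge0 .
\end{align}

We must show that $\sum_{j<\ell<p}c_\ell\varepsilon_\ell\ge0$. If $Q\le p-j$, every term is nonnegative by \eqref{eq:pattern}. Otherwise $j\ge1$ and $Q-q=q'-Q<j$, so $c_\ell=(Q-\ell)_+$ for $\ell>j$. The ratio $c_\ell/(p-\ell)$ is then nonincreasing for $j<\ell<p$. Let $c\ge0$ be its value at $\ell=p-j$. By \eqref{eq:pattern}, $[c_\ell-c(p-\ell)]\varepsilon_\ell\ge0$ throughout this range. Summing and using \eqref{eq:fejer} proves the first claim.

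For $0\le\ell\le p/2$ we have $g_\ell=p(c_\ell+c_{p-\ell})$. So, if $\ell+1\le p/2$,
\[
g_\ell-g_{\ell+1}=p\big[(c_\ell-c_{\ell+1})-(c_{p-\ell-1}-c_{p-\ell})\big].
\]
The difference $c_i-c_{i+1}$ is $1$ for $Q-q\le i<Q$ and $0$ for other $i\ge0$. If it is $1$ at $i=p-\ell-1$, then $Q-q\le p-Q\le\ell<p-\ell-1<Q$, so it is also $1$ at $i=\ell$. This proves the second claim.
\end{proof}

We now use the Hermite interpolant of Cohn and Kumar \cite{cohnkumar}.

\begin{notation}
Write $s=d(x)^2=2-2\cos x$. Let $s_1\ge\dots\ge s_{p-1}>0$ be the numbers $4\sin^2(\pi a/p)$, $1\le a<p$, with multiplicity. Put $\omega_i=\prod_{l\le i}(s_l-s)$, so that $\omega_0=1$ and $\omega_{p-1}=D_p^2$. If $k(x)=f(s)$ with $f$ smooth on $(0,4]$, define by divided differences
\begin{align*}
h_k=\sum_{i=0}^{p-2}(-1)^if[s_1,\dots,s_{i+1}]\,\omega_i,\qquad
\tilde f(s)=(-1)^{p-1}f[s_1,\dots,s_{p-1},s],\qquad \rho_k=\frac{\tilde f(s)}{s}.
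\end{align*}
\end{notation}

Newton's interpolation formula reads
\begin{align}\label{eq:newton}
k=h_k+D_p^2\,\tilde f(s)=h_k+(2-2\cos px)\rho_k\qquad\text{on }(0,2\pi).
\end{align}

\begin{lemma}\label{lem:interp}
Let $k$ be of type (A), (B) or (C). Then $\Delta_j(h_k)\ge0$, the function $\tilde f$ is positive and decreasing on $(0,4]$, and $g_\ell(k)$ is nonincreasing for $0\le\ell\le p/2$.
\end{lemma}

\begin{proof}
We first check that $(-1)^if^{(i)}>0$ on $(0,4]$ for all $i\ge0$. For type (A) this follows from \eqref{eq:matern}. For types (B) and (C), \eqref{eq:matern} expresses $k$ as a mixture of periodized Gaussians, for which the property is known (see \cite{hardin}). By Poisson summation and Jacobi's triple product \cite{aar}, a periodized Gaussian is a positive multiple of
\[
\prod_{l\ge1}\big[(1-\zeta^{2l-1})^2+\zeta^{2l-1}(4-s)\big]
\]
for some $\zeta\in(0,1)$. So $f$ is a power series in $4-s$ with positive coefficients, and it converges at $s=0$ because $k(0)<\infty$.

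By the mean value theorem for divided differences, the coefficients of the $\omega_i$ in $h_k$ are positive, $\tilde f>0$ and $\tilde f'<0$. By \eqref{eq:newton}, $g_\ell(k)-g_\ell(h_k)$ does not depend on $\ell$. It therefore suffices to show that each $\omega_i$ is a nonnegative combination of the products in Lemma~\ref{lem:dirichlet}.

For $0\le i\le p-1$ with $i\equiv p-1 \pmod 2$, put
\[
Z_i(x)=\prod_b2\cos\Big(\frac x2-\frac{\pi b}p\Big),\qquad b=-\frac{i-1}2,\ -\frac{i-3}2,\ \dots,\ \frac{i-1}2,
\]
with $Z_0=1$. The two factors with indices $\pm b$ have product $4\cos^2(\pi b/p)-s$, and the factor with $b=0$, if present, has square $4-s$. Setting $a=p/2+b$ identifies the numbers $4\cos^2(\pi b/p)$ with $s_1,\dots,s_i$. Hence $\omega_i=Z_i^2$ if $i\equiv p-1\pmod 2$, and $\omega_i=Z_{i-1}Z_{i+1}$ for the other $i\ge1$. Also $\omega_0=D_1^2$.

The $q$-binomial theorem \cite{aar}, with base $e^{2\pi\ii/p}$, gives
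\[
Z_i(x)=\sum_{l=0}^iz_le^{\ii(l-i/2)x},\qquad z_l=z_{i-l}=\prod_{a=1}^l\frac{\sin((i+1-a)\pi/p)}{\sin(a\pi/p)} .
\]
For $1\le l\le i/2$ we have $l\le i+1-l\le p-l$, so $z_l\ge z_{l-1}$. With $z_{-1}=0$, we conclude that
\[
Z_i=\sum_{0\le l\le i/2}(z_l-z_{l-1})D_{i+1-2l}
\]
is a nonnegative combination of kernels $D_q$ with $q\le p$ and $q\equiv p\pmod2$.
\end{proof}

\subsection{The Remainder for SOAR and Mat\'ern Functions}

It remains to show that $\rho_k\in\mathcal{E}$. Representations of interpolation errors by Laplace transforms are familiar from one-sided approximation on the line; see Graham and Vaaler \cite{graham} for the exponential function. We treat the chordal and the periodic models in turn.

\begin{lemma}\label{lem:soar}
If $k(x)=M_{3/2}(d(x)/L)$, then $\rho_k\in\mathcal{E}$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of functions $s\mapsto\int_{(0,\infty)}M_{3/2}(\alpha\sqrt s)\,\mu(d\alpha)$, with $\mu$ a finite positive measure. The function $\tilde f$ is obtained from $f\in\mathcal S$ by applying
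\[
T_cf(s)=\frac{f(s)-f(c)}{c-s}
\]
successively for $c=s_1,\dots,s_{p-1}$. We claim that $T_c$ preserves $\mathcal S$. The Green function of $s-\nabla^2$ in $\mathbb{R}^5$ is $Y_s(y)=M_{3/2}(|y|\sqrt s)/(8\pi^2|y|^3)$. The resolvent identity $(Y_s-Y_c)/(c-s)=Y_c*Y_s$, at a point with $|y|=\alpha$, gives
\[
T_c\big[M_{3/2}(\alpha\sqrt{\cdot}\,)\big](s)=\int_{\mathbb{R}^5}Y_c(y-y')\frac{\alpha^3}{|y'|^3}\,M_{3/2}(|y'|\sqrt s)\,dy' .
\]
The weight is positive, and letting $s\to0$ shows that its mass is at most $1/c$. This proves the claim, so $\tilde f\in\mathcal S$. Since
\[
\frac{M_{3/2}(\alpha d)}{d^2}=\alpha\frac{e^{-\alpha d}}d+\int_\alpha^\infty\frac{e^{-bd}}d\,db ,
\]
it suffices to show that $e^{-bd}/d\in\mathcal{E}$ for each $b>0$.

The formula $K_{\ii\tau}(w)=\int_0^\infty e^{-w\cosh y}\cos\tau y\,dy$ \cite{watson} gives
\[
\Lambda(\tau):=\int_0^\infty\frac{e^{-2b\cosh y}}{\cosh y}\cos\tau y\,dy=\int_{2b}^\infty K_{\ii\tau}(w)\,dw .
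\]
The function $e^{-2b\cosh y}/\cosh y$ is analytic and rapidly decreasing in each closed substrip of $|\operatorname{Im}y|<\pi/2$. Fourier inversion therefore holds at $y=\ii(x-\pi)/2$, where $2\cosh y=d(x)$:
\[
\frac{e^{-bd(x)}}{d(x)}=\frac1\pi\int_0^\infty\Lambda(\tau)\cosh\frac{\tau(x-\pi)}2\,d\tau,\qquad 0<x<2\pi .
\]
By \eqref{eq:Et}, we need only show that $\Lambda(\tau)\ge0$ for $\tau>0$.

We use a Sturm comparison. The function $X(z)=K_{\ii\tau}(e^z)$ solves $X''=(e^{2z}-\tau^2)X$. It is positive for large $z$ and has simple zeros $z_1>z_2>\cdots$ tending to $-\infty$. Put $z_0=\infty$ and $A_i=\int_{z_{i+1}}^{z_i}|X|e^z\,dz$. For $i\ge1$, the functions $X_\pm(y)=\pm X(z_i\pm y)/X'(z_i)$ vanish at $0$ with slope $1$, and
\[
(X_+'X_--X_+X_-')'=\big(e^{2z_i+2y}-e^{2z_i-2y}\big)X_+X_- .
\]
So $X_+/X_-$ increases from $1$ as long as both functions are positive. Hence $X_+\ge X_->0$ on $(0,z_i-z_{i+1})$, and since $e^z$ is increasing, $A_{i-1}\ge A_i$. The integral $\Lambda(\tau)=\int_{\log2b}^\infty Xe^z\,dz$ lies between two consecutive terms of the sequence $0,\ A_0,\ A_0-A_1,\ A_0-A_1+A_2,\dots$, all of which are nonnegative.
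\end{proof}

\begin{lemma}\label{lem:periodic}
If $k$ is of type (B) with $\nu=5/2$, or of type (C), then $\rho_k\in\mathcal{E}$.
\end{lemma}

\begin{proof}
For $y>0$ put $\gamma=4\sinh^2(y/2)$. On $(0,2\pi)$ the Poisson kernel satisfies
\[
\mathcal P_y(x)=\sum_{\ell\in\mathbb{Z}}e^{-|\ell|y}e^{\ii\ell x}=\frac{2\sinh y}{s+\gamma}=\sum_{l\in\mathbb{Z}}\frac{2y}{y^2+(x+2\pi l)^2}=2\int_0^\infty\sin(ty)E_t(x)\,dt .
\]
For this function, $\tilde f(s)=\mathcal P_y/\prod_i(s_i+\gamma)$. Evaluating $\omega_{p-1}=D_p^2$ at $x=\ii y$ gives $\prod_i(s_i+\gamma)=4\sinh^2(py/2)/\gamma$. Using \eqref{eq:Et}, we find
\begin{align}\label{eq:poisson}
\rho_{\mathcal P_y}=\frac1{4\sinh^2(py/2)}\Big(\frac{2\sinh y}s-\mathcal P_y\Big)=\int_0^\infty\frac{t\sinh y-\sin ty}{2\sinh^2(py/2)}\,E_t\,dt .
\end{align}

Let $\alpha=1/L$. The Fourier coefficients of $k$ are $\hat k(|\ell|)$, where $\hat k(\xi)$ is a positive multiple of $(\alpha^2+\xi^2)^{-\nu-1/2}$. By \cite[\S13.2]{watson}, for $\operatorname{Re}\xi>0$,
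\[
\hat k(\xi)=\int_0^\infty e^{-\xi y}\chi(y)\,dy ,
\]
where $\chi(y)$ is a positive multiple of $y^\nu J_\nu(\alpha y)$. In particular $|\chi(y)|\le\mathrm{const}\cdot y^{2\nu}$. Thus $k=\hat k(0)+\int_0^\infty(\mathcal P_y-1)\chi(y)\,dy$. The function $\mathcal P_y-1$ and its derivatives in $s$ are $O(e^{-y})$, locally uniformly for $s>0$, so divided differences can be taken under the integral. From \eqref{eq:poisson} we obtain
\begin{align}\label{eq:mu}
\rho_k=\int_0^\infty\mu(t)E_t\,dt,\qquad \mu(t)=\int_0^\infty\frac{t\sinh y-\sin ty}{2\sinh^2(py/2)}\,\chi(y)\,dy .
\end{align}
Fubini's theorem applies because $0\le t\sinh y-\sin ty\le2t\sinh y$ and $p\ge2$. We show that $\mu(t)\ge0$.

\emph{Type (B), $\nu=5/2$.} The Fourier transform of the uniform probability measure on the unit sphere of $\mathbb{R}^7$ is the radial function
\[
\Omega(y)=\Gamma(7/2)(2/y)^{5/2}J_{5/2}(y)=\sum_{l\ge0}(-1)^l\frac{15(2l+2)(2l+4)}{(2l+5)!}y^{2l}.
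\]
Here $\chi(y)$ is a positive multiple of $y^5\Omega(\alpha y)$. So $\mu(t)$ is a positive multiple of the Fourier transform in $\mathbb{R}^7$, at radius $\alpha$, of the continuous integrable radial function
\begin{align}\label{eq:radial}
\frac{t\sinh y-\sin ty}{y\sinh^2(py/2)}
=\frac{ty-\sin ty}{y^3}\cdot\frac{y^2}{\sinh^2(py/2)}
+t\int_0^1(1-z)\frac{\sinh zy}{\sinh(py/2)}\cdot\frac y{\sinh(py/2)}\,dz .
\end{align}
A comparison of power series gives
\[
\frac{y-\sin y}{y^3}=\frac1{15}\Omega(y)+\frac15\int_0^1z\,\Omega(zy)\,dz ,
\]
so $(ty-\sin ty)/y^3$ is positive definite on $\mathbb{R}^7$. By Euler's product for $\sinh$, and because $z\le1\le p/2$, the other factors in \eqref{eq:radial} are positive multiples of infinite products of functions
\[
\frac{1+a^2y^2}{1+b^2y^2}=\frac{a^2}{b^2}+\Big(1-\frac{a^2}{b^2}\Big)\int_0^\infty e^{-w}e^{-wb^2y^2}\,dw,\qquad 0\le a\le b,\quad b>0 .
\]
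These are positive definite in every dimension. Hence \eqref{eq:radial} is positive definite on $\mathbb{R}^7$, and $\mu(t)\ge0$ by Bochner's theorem.

\emph{Type (C).} Now $\nu>5/2$ and $\alpha^2\le4p^2/\pi^2<p^2/2$. Let $\eta=-\hat k'$, which is a positive multiple of $\xi(\alpha^2+\xi^2)^{-\nu-3/2}$. Substitute
\[
\frac1{2\sinh^2(py/2)}=2\sum_{l\ge1}le^{-lpy},\qquad \sinh y=\frac y2\int_{-1}^1e^{-zy}dz,\qquad \sin ty=\frac y2\int_{-t}^te^{-\ii zy}dz
\]
into \eqref{eq:mu}. This gives
\begin{align}\label{eq:series}
\mu(t)=\sum_{l\ge1}l\Big[t\int_{-1}^1\eta(lp+z)\,dz-\int_{-t}^t\eta(lp+\ii z)\,dz\Big].
\end{align}
For real $\xi>0$, $\eta''(\xi)$ has the sign of $(2\nu+2)\xi^2-3\alpha^2$, which is positive for $\xi\ge p/2$. Since $p-1\ge p/2$, convexity shows that the first term in the bracket is at least $2t\eta(lp)$. For $b\ge p$ and real $z$,
\[
|\alpha^2+(b+\ii z)^2|^2=(\alpha^2+b^2)^2+2z^2(b^2-\alpha^2)+z^4\ge(\alpha^2+b^2)^2\Big(1+\frac{4z^2}{9b^2}\Big).
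\]
Therefore, by Bernoulli's inequality,
\[
\frac{|\eta(b+\ii z)|^2}{\eta(b)^2}\le\Big(1+\frac{z^2}{b^2}\Big)\Big(1+\frac{4z^2}{9b^2}\Big)^{-\nu-3/2}\le1 .
\]
The second integral in \eqref{eq:series} is real, and it is at most $2t\eta(lp)$. Every bracket is thus nonnegative.
\end{proof}

\subsection{Optimality of Even Spacing}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $p\ge2$ and let $k$ be $p$-admissible. Then every network $\theta$ of $p$ sites on the circle satisfies
\begin{align}\label{eq:main}
\lambda(G_k(\theta^*))\prec\lambda(G_k(\theta)).
\end{align}
Explicitly,
\begin{align}\label{eq:kyfan}
\sum_{i=1}^r\lambda_i(G_k(\theta))\ge\sum_{i=1}^rg_{\lfloor i/2\rfloor}(k),\qquad 1\le r\le p,
\end{align}
with equality if $r=p$ or if $\theta$ is evenly spaced. For $r=1$, equality holds only if $\theta$ is evenly spaced.
\end{theorem}

\begin{proof}
The projector $\Pi_0=p^{-1}\mathbf 1\mathbf 1^T$, and hence $\Delta_0$, is defined for all networks. We first establish three statements:
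\begin{itemize}
\item[(a)] $g_\ell(k)$ is nonincreasing for $0\le\ell\le p/2$;
\item[(b)] $\Delta_j(k)\ge0$ if the sites are distinct and $2j+1<p$;
\item[(c)] $\Delta_0(k)>0$ if $\theta$ is not evenly spaced.
\end{itemize}
Each is preserved by nonzero positive mixtures. For $\nu<\nu'$, a Gamma variable of shape $\nu$ is distributed as the product of one of shape $\nu'$ and an independent $\mathrm{Beta}(\nu,\nu'-\nu)$ variable. By \eqref{eq:matern}, $M_\nu$ is therefore a mixture of dilates of $M_{\nu'}$. So we may assume that $k$ is as in Lemma~\ref{lem:soar} or Lemma~\ref{lem:periodic}.

Statement (a) is part of Lemma~\ref{lem:interp}. For (b), Lemma~\ref{lem:interp} gives $\Delta_j(h_k)\ge0$. Since $\rho_k\in\mathcal{E}$, \eqref{eq:newton} and Corollary~\ref{cor:remainder} give $\Delta_j(k-h_k)\ge0$. For (c), the inequality $\Delta_0(h_k)\ge0$ extends to repeated sites by continuity, so
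\[
\Delta_0(k)\ge\frac1p\sum_{a\ne b}(k-h_k)(\theta_a-\theta_b).
\]
As $\tilde f$ is positive and decreasing, \eqref{eq:newton} and continuity show that $k-h_k$ is positive on $[0,2\pi)$, except for zeros at $2\pi a/p$, $1\le a<p$. The sum is therefore positive unless $\theta$ is evenly spaced.

Now let $k$ be any $p$-admissible function, and write $\Sigma_r(\theta)$ for the left side of \eqref{eq:kyfan}. By (a) and $g_\ell=g_{-\ell}$, we have $\lambda_i(G_k(\theta^*))=g_{\lfloor i/2\rfloor}(k)$. Suppose that the sites are distinct. For odd $r=2j+1<p$, Theorem~\ref{thm:classical}(i) and (b) give
\[
\Sigma_r(\theta)\ge\tr[\Pi_j(\theta)G_k(\theta)]\ge\sum_{|\ell|\le j}g_\ell(k)=\Sigma_r(\theta^*).
\]
For $r=p$ both sides equal $pk(0)$. For even $r<p$, the $r$th and $(r+1)$th eigenvalues of $G_k(\theta^*)$ coincide, so
\[
2\Sigma_r(\theta)\ge\Sigma_{r-1}(\theta)+\Sigma_{r+1}(\theta)\ge\Sigma_{r-1}(\theta^*)+\Sigma_{r+1}(\theta^*)=2\Sigma_r(\theta^*).
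\]
Networks with repeated sites follow by continuity of $k$. Finally $\Sigma_1(\theta)\ge g_0(k)+\Delta_0(k)$, so (c) gives the last assertion.
\end{proof}

The case $r=1$ also follows from \cite{cohnkumar}, where the remainder is handled by its pointwise positivity. That argument is not available for $j\ge1$, because $\Pi_j$ then has entries of both signs in general. Lemma~\ref{lem:sign} takes its place.

\section{Conditioning of the Preconditioned Hybrid System with CVT}

\subsection{The Large-Ensemble Limit}

Here the two parts of the covariance may differ in variance, length scale and smoothness.

\begin{corollary}\label{cor:hybrid}
In the setting of Section 2, let $k_0$ and $k_1$ be $p$-admissible, let $\beta\in[0,1]$, and put $k_\beta=(1-\beta)k_0+\beta k_1$. In the large-ensemble limit, every network of $p$ sites satisfies
\begin{align*}
\kappa(S_P)&\ge1+\frac{g_0(k_\beta)}{\sigma^2}, &
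\kappa(S_O)&\ge\frac{\sigma^2+g_0(k_\beta)}{\sigma^2+g_{\lfloor p/2\rfloor}(k_\beta)},\\
\mathrm{IC}&\le\frac12\sum_{\ell=0}^{p-1}\log\Big(1+\frac{g_\ell(k_\beta)}{\sigma^2}\Big), &
\mathrm{DFS}&\le\sum_{\ell=0}^{p-1}\frac{g_\ell(k_\beta)}{\sigma^2+g_\ell(k_\beta)} .
\end{align*}
In each of the four bounds, equality holds if and only if the network is evenly spaced.
\end{corollary}

\begin{proof}
We have $C=\sigma^{-2}G_{k_\beta}(\theta)$, and $k_\beta$ is $p$-admissible. By Theorem~\ref{thm:main}, even spacing uniquely minimizes $\lambda_1(C)$. The cases $r=p-1$ and $r=p$ show that it maximizes $\lambda_p(C)$. This proves the claims for the two condition numbers. For the other two, apply Theorem~\ref{thm:classical}(ii) to the strictly convex functions $-\log(1+\lambda)$ and $-\lambda/(1+\lambda)$.
\end{proof}

Thus, for a fixed number of observations, the best conditioned network is also the most informative one.

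\subsection{Finite Ensembles}

For finite $m$ the matrix $P_f$ is random, is not stationary, and may be rank deficient. Even the expected largest eigenvalue of $C$ then depends on the whole population spectrum, and we use all the inequalities in \eqref{eq:kyfan}.

\begin{theorem}\label{thm:finite}
In the setting of Section 2, let $k_0$ be $p$-admissible and let $k_1=ck_0$ with $c>0$. Let $m\ge2$ and $\beta\in[0,1]$. Then, for every network $\theta$ of $p$ sites and every continuous symmetric convex $\Phi:[0,\infty)^p\to\mathbb{R}$,
\begin{align}
\E\,\Phi\big(\lambda(C(\theta^*))\big)\le\E\,\Phi\big(\lambda(C(\theta))\big).
\end{align}
In particular, even spacing minimizes $\E\,\kappa(S_P)^q$ for every $q\ge1$, and maximizes $\E\,\mathrm{IC}$ and $\E\,\mathrm{DFS}$.
\end{theorem}

\begin{proof}
Let $G=G_{k_0}(\theta)$, and let $W$ be the sample covariance of $m$ independent standard Gaussian vectors in $\mathbb{R}^p$. Then $HP_fH^T$ has the distribution of $cG^{1/2}WG^{1/2}$. Put $T=\sigma^{-2}[(1-\beta)I_p+\beta cW]$. The vector $\lambda(C(\theta))$ has the distribution of $\lambda(G^{1/2}TG^{1/2})=\lambda(T^{1/2}GT^{1/2})$.

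For positive semidefinite $A$, define
\[
\Psi(A)=\E\,\Phi\big(\lambda(T^{1/2}AT^{1/2})\big)\in(-\infty,\infty].
\]
The expectation exists because $\Phi$ has an affine lower bound. The function $\Psi$ does not depend on the network, and it is convex by Theorem~\ref{thm:classical}(iii). The distribution of $T$ is invariant under orthogonal conjugation, so $\Psi(OAO^T)=\Psi(A)$ for orthogonal $O$. By \eqref{eq:main} and Theorem~\ref{thm:classical}(ii), $G_{k_0}(\theta^*)$ is a convex combination of orthogonal conjugates of $G$. Hence $\Psi(G_{k_0}(\theta^*))\le\Psi(G)$.

For the last assertion, take $\Phi$ to be $(1+\max_i\lambda_i)^q$, $-\sum_i\log(1+\lambda_i)$ and $-\sum_i\lambda_i/(1+\lambda_i)$.
\end{proof}

\section{Case Studies and Conjugate Gradient Convergence}

The comparison of observation operators in \cite{shataer} uses $n=500$, $p=100$ and $m=100$. Both parts of the covariance are SOAR, with unit variance and length scale $0.1$, so Theorem~\ref{thm:finite} applies. For every $\beta$, observing every fifth grid point minimizes the expected condition number of the preconditioned Hessian among all $\binom{500}{100}$ choices of grid points. These include the contiguous block and every realization of the random network tested there. The five-point averaging operator of that study does not consist of point observations and is not covered.

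The results also apply to Hybrid 4D-Var when the model transports the field by a whole number of grid points between observation times. Each observation is then a point evaluation of the initial state at a departure point. Let $p\le n$ be the total number of observations in the window, with uncorrelated errors of equal variance. Corollary~\ref{cor:hybrid} and Theorem~\ref{thm:finite} hold with $\theta$ equal to the list of departure points. It is therefore these points that should be evenly spaced.

Two standard convergence estimates for the conjugate gradient method are the Chebyshev bound, which increases with $\kappa$, and Kaporin's superlinear bound \cite{kaporin}. For $S_O$, the second increases with $(\tr S_O/p)^p/\det S_O$. In the large-ensemble limit $\tr S_O$ does not depend on the network, so under the hypotheses of Corollary~\ref{cor:hybrid} even spacing optimizes both estimates. We make no such claim for the actual iteration count. For example, if all sites coincide then $S_O$ has only two distinct eigenvalues, and the method terminates in at most two steps.

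\section{Summary}

We have studied the placement of point observations on a circle, with uncorrelated errors of equal variance. For the SOAR and Mat\'ern mixtures of Definition~\ref{def:adm}, our findings are as follows.
\begin{itemize}
\item The spectrum of the covariance matrix at evenly spaced sites is majorized by that at any other network of the same size.
\item In the large-ensemble limit, even spacing is the unique optimum for $\kappa(S_P)$, $\kappa(S_O)$, the information content and the degrees of freedom for signal. This holds for all weights and noise levels, and the two parts of the covariance may be any admissible functions. The optimal values are explicit.
\item For a Gaussian ensemble of any size drawn from a multiple of $B_0$, even spacing minimizes the expectation of every continuous symmetric convex function of the spectrum, including $\kappa(S_P)$.
\end{itemize}

We have not proved exact optimality for finite ensembles when $k_0$ and $k_1$ are not proportional. We have also not treated the condition number of the unpreconditioned Hessian, correlated observation errors, or higher-dimensional domains. The proof of Lemma~\ref{lem:interp} applies to every strictly completely monotone function of squared chordal distance, so the restrictions in Definition~\ref{def:adm} enter only through the remainder. Whether Theorem~\ref{thm:main} holds for that whole class, which includes the Gaussian correlation function, is left open.

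\end{document}
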